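\documentclass[a4paper,10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mA}{{\mathcal A}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\PF}{\Lambda^{PF}}
\newcommand{\tox}{\rightsquigarrow x}

\begin{document}

\title{Convergence of insensitive allocations to proportional fairness: a characterization and two sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study insensitive allocation policies on a convex, monotone schedulable region. Walton proved that if such a policy is maximum stable and has a limit under congestion, then the limit is proportionally fair. We do not assume that a limit exists. We show that an insensitive policy is maximum stable if and only if its average shortfall in the proportionally fair objective tends to zero. Along each ray with at most three active routes, a maximum stable policy converges in mean to proportional fairness. With four or more routes this can fail, even on one link. Finally, for a maximum stable policy, the rates of the congested routes converge pointwise if the capacity wasted with $N$ documents present is $o(1/\log^2N)$. This condition cannot be weakened to $O(1/\log^2N)$ for any polyhedral region other than a box.
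\end{abstract}

\section{Introduction}
Suppose documents are being sent over the routes of a network, and the rate given to each route is a function of the numbers of transfers in progress. We might ask this function to be \textit{maximum stable}, so that the network copes with every load in the interior of its schedulable region $\mC$. We might also ask it to be \textit{insensitive}, so that the stationary distribution depends on document sizes only through their means.

\cite{Wa11} added a third requirement: the rates should converge when the numbers of documents grow in fixed proportions $x=(x_r:r\in\mR)$. He proved that the limit must then be the \textit{proportionally fair} allocation, which solves
\begin{equation}\label{pf}
\text{maximize}\quad \sum_{r\in\mR} x_r\log \lambda_r\quad \text{over} \quad \lambda\in\mC.
\end{equation}
He also showed that the third requirement does not follow from the first two. This leaves the question of what the first two imply by themselves. We answer it in three parts. Throughout, $\mC$ is convex and monotone, meaning that lowering rates preserves feasibility.

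Could an insensitive, maximum stable policy stay away from proportional fairness on a positive fraction of states? It cannot. Its shortfall in the objective \eqref{pf}, averaged over states, tends to zero. The converse also holds. So, among insensitive policies, maximum stability \textit{is equivalent to} convergence to proportional fairness in this averaged sense (Theorem \ref{thm mean}).

Could the exceptional states fill the very ray along which we take our limit? This depends on the number of routes. If the ray has at most three active routes, then the rates converge in mean square along it (Theorem \ref{thm ray}). On a single link with four or more routes, they can converge along a ray to the wrong limit (Proposition \ref{prop four}).

What would remove the exceptional states altogether? Under proportional fairness, no active route can be served faster without slowing another. So a policy that converges to it must waste a vanishing amount of capacity. We show that a slightly stronger condition is sufficient. If an insensitive, maximum stable policy wastes $o(1/\log^2N)$ in the states with $N$ documents and proportions near $x$, then the rate of each route with $x_r>0$ converges to its proportionally fair value (Theorem \ref{thm point}). For polyhedral regions, waste is the amount by which the rate of one such route could be raised. For general regions, it is measured by prices (Definition \ref{def waste}). The order $1/\log^2N$ is the exact threshold, for every polyhedral region other than a box and every $x$ with positive components (Proposition \ref{prop sharp}).

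\subsection{Literature review}
The closest work is \cite{Wa11}. Its Theorem 1 identifies both the limit allocation and the large deviations of the stationary distribution, assuming that the limit exists. Both conclusions follow from our Theorems \ref{thm mean} and \ref{thm ray}. Its Proposition 2 gives a policy with no limit, which idles a fixed fraction of the capacity whenever the number of documents is a power of two.

Other work treats particular policies. \cite{Ma07} introduced modified proportional fairness, and showed that it has the same large deviations as the balanced fair policy of \cite{BoPr03}. \cite{Wa09} proved convergence to proportional fairness for the insensitive policy that arises from multi-class queueing networks. \cite{JoLo14} and \cite{VZZ26} study proportional fairness itself, in large deviations and in heavy traffic respectively. Our results concern the whole class of insensitive policies.

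We borrow several ideas. The implication a)$\Rightarrow$b) of Theorem \ref{thm mean} combines Walton's Chernoff bound with a lower bound of the kind that Massouli\'e obtains for balanced fairness, and we claim little novelty for that step. The proof of Theorem \ref{thm ray} averages Walton's lattice path over its translates. It then follows the classical cut-off proof that positive superharmonic functions in the plane are constant. Proposition \ref{prop four} is an instance of the pinning model; see \cite{Gi07}.

The logarithm in Theorem \ref{thm point} and Proposition \ref{prop sharp} was suggested by \cite{KKS05}. They prove that, for a quadratic Lagrangian with a bounded, time-dependent potential of bounded gradient, the velocity of a minimizer over time $T$ is $O(\log T)$, and that this order is attained. We use their idea of comparing averages over geometrically growing time scales. Their results do not apply here, since our problem is on a lattice, our paths are random, and $\mC$ may have corners.

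\subsection{Paper Organization}
Section \ref{sec2} defines the policies and our measures of waste. Section \ref{sec3} gives the stochastic model. Section \ref{sec4} recalls its stationary distribution and bounds the growth of the potential function. Section \ref{sec5} proves the three theorems, and Section \ref{sec6} gives the two counter examples.

\section{Allocation Policies}\label{sec2}
Let $\mR$ be a set of $d$ routes. A state $n\in\bZ_+^\mR$ lists the number of documents on each route. The \textit{schedulable region} $\mC\subset\bR_+^\mR$ is compact and convex, with non-empty interior $\mC^\circ$. As in \cite{Ma07}, it is \textit{monotone}: if $0\le\lambda'\le\lambda\in\mC$, then $\lambda'\in\mC$. We call $\mC$ \textit{polyhedral} if $\mC=\{\lambda\ge0: A_j\cdot\lambda\le1\text{ for all }j\}$ for finitely many non-negative vectors $A_j$. We call it a \textit{box} if it is a product of intervals. An \textit{allocation policy} is a map $\Lambda:\bZ_+^\mR\to\mC$.

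We write $|\cdot|$ for the $L^1$ norm, $\|\cdot\|$ for the Euclidean norm and $e_r$ for the unit vectors. Logarithms act componentwise, and $0\log0=0$. A vector is \textit{positive} if all its components are. A \textit{direction} is a vector $x\ge0$ with $|x|=1$, and its \textit{active routes} are $I(x):=\{r:x_r>0\}$. We write $n\tox$ to mean that $|n|\to\infty$ and $n/|n|\to x$. The letter $K$ denotes a positive constant that may change from line to line. It depends only on $\mC$ and, where they appear, on the direction $x$ and the parameter $\kappa$ below.

\begin{definition}[Proportionally fair policy, \citealp{Ke97}]
For $y\in\bR_+^\mR$, let
\[
U(y):=\max_{\lambda\in\mC}\; y\cdot\log\lambda .
\]
The allocation $\PF(y)$ is the unique maximizer with $\PF_r(y)=0$ whenever $y_r=0$. For $y\ne0$, the \textit{shortfall} of $\lambda\in\mC$ is
\[
\Gamma(y,\lambda):=\frac{U(y)-y\cdot\log\lambda}{|y|}\ \ge 0 .
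\]
\end{definition}

\begin{definition}[Insensitive allocation policies]\label{def insens}
A policy is \textit{insensitive} if there is a function $\Phi$, positive on $\bZ_+^\mR$ and zero elsewhere, with $\Phi(0)=1$ and
\[
\Lambda_r(n)=\frac{\Phi(n-e_r)}{\Phi(n)},\qquad n\in\bZ_+^\mR,\ r\in\mR.
\]
We put $V:=-\log\Phi$, so that $\log\Lambda_r(n)=V(n)-V(n-e_r)$ when $n_r>0$.
\end{definition}

The set of \textit{prices} is the compact set
\[
\mA:=\{a\in\bR_+^\mR: a\cdot\lambda\le1\text{ for all }\lambda\in\mC\}.
\]
To keep logarithms finite, we fix a positive $\lambda^0\in\mC$. For $\lambda\in\mC$ and $0<\delta\le\frac12$, we put $\lambda^{[\delta]}:=(1-\delta)\lambda+\delta\lambda^0\in\mC$. We will often use the inequality
\begin{equation}\label{log ineq}
\log t\le 2(\sqrt t-1)=t-1-(\sqrt t-1)^2 .
\end{equation}
The following facts are standard. We include short proofs.

\begin{lemma}\label{lem pf}
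Let $y\in\bR_+^\mR$ be non-zero.\\
a) Put $p_r(y):=y_r/(|y|\PF_r(y))$ if $y_r>0$, and $p_r(y):=0$ otherwise. Then $p(y)\in\mA$.\\
b) For $\lambda\in\mC$, we have $\sum_r\frac{y_r}{|y|}(\lambda_r-\PF_r(y))^2\le K\,\Gamma(y,\lambda)$.\\
c) $U$ is continuous and homogeneous of degree one, and $y\cdot\log\PF(y)^{[\delta]}\ge U(y)-2\delta|y|$.\\
d) $\log\PF$ is homogeneous of degree zero, and is Lipschitz near each positive direction.
\end{lemma}
\begin{proof}
Part a) is the first order condition for optimality. For b), put $t_r=\lambda_r/\PF_r(y)$ when $y_r>0$. By \eqref{log ineq} and a), $\Gamma(y,\lambda)\ge\sum_r\frac{y_r}{|y|}(\sqrt{t_r}-1)^2$. This gives b), as $\mC$ is bounded.

The homogeneity statements are clear. The inequality in c) holds because $\log(1-\delta)\ge-2\delta$. It shows that $U$ is the locally uniform limit of the Lipschitz functions $y\mapsto\max_{\lambda\in\mC}y\cdot\log\lambda^{[\delta]}$, so $U$ is continuous.

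For d), note that a) gives $\PF_r(y)\ge\lambda^0_ry_r/|y|$. So for $y$ and $z$ near a positive direction, b) gives
\begin{align*}
K^{-1}|\log\PF(y)-\log\PF(z)|^2&\le|y|\,\Gamma(y,\PF(z))+|z|\,\Gamma(z,\PF(y))\\
&=(y-z)\cdot(\log\PF(y)-\log\PF(z)).
\end{align*}
The Lipschitz bound follows.
\end{proof}

\begin{definition}[Wasted capacity]\label{def waste}
Fix a policy and a direction $x$. The \textit{spare capacity} in state $n$ is
\[
\sigma(n):=\max\{t\ge0:\ \Lambda(n)+te_r\in\mC\text{ for some }r\in I(x)\}.
\]
For $\kappa>0$ small enough that the following set is non-empty, the \textit{waste} in state $n$ is
\[
w_\kappa(n):=\min\{1-a\cdot\Lambda(n):\ a\in\mA,\ a_r\ge\kappa\text{ for all }r\in I(x)\}.
\]
\end{definition}

Neither quantity refers to proportional fairness. On a single link of unit capacity, $\sigma(n)$ and $w_1(n)$ both equal the idle capacity $1-|\Lambda(n)|$. More generally, the two are comparable on every polyhedral region.

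\begin{lemma}\label{lem waste}
We always have $\kappa\sigma(n)\le w_\kappa(n)$. If $\mC$ is polyhedral, there is a $\kappa>0$, depending only on $\mC$, such that $w_\kappa(n)\le K\sigma(n)$.
\end{lemma}
\begin{proof}
If $\Lambda(n)+te_r\in\mC$ and $a\in\mA$, then $ta_r\le1-a\cdot\Lambda(n)$. This is the first claim. Now let $\mC$ be polyhedral. For $r\in I(x)$, let $j(r)$ be a constraint that first prevents $\Lambda_r(n)$ from being raised further. Then $A_{j(r)r}>0$ and $1-A_{j(r)}\cdot\Lambda(n)\le A_{j(r)r}\,\sigma(n)$. Take $a$ to be the average of the vectors $A_{j(r)}$, $r\in I(x)$. Take $\kappa$ to be the least positive entry of the $A_j$, divided by $d$.
\end{proof}

\section{A Stochastic Model}\label{sec3}
We use the flow level model of \cite{MaRo00}, in the form given by \cite{Wa11}. Documents arrive on the routes as independent Poisson processes. Their sizes are independent, and identically distributed on each route. Each size has finite mean and consists of a random number of independent exponential stages with a common mean. In state $n$, the documents on route $r$ share the rate $\Lambda_r(n)$ equally. Recording the remaining stages of each document gives a Markov chain. The \textit{traffic intensity} $\rho_r$ is the arrival rate on route $r$ multiplied by the mean document size on that route.

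\begin{definition}[Maximum stable]
A policy is \textit{maximum stable} if this Markov chain is positive recurrent whenever $\rho\in\mC^\circ$.
\end{definition}

\section{Insensitivity}\label{sec4}
We need one known result about this model, which also explains the name in Definition \ref{def insens}. See \cite{Wh85} and \cite{BoPr02,BoPr03}.

\begin{proposition}\label{prop known}
Under an insensitive policy, the model is positive recurrent if and only if
\[
B(\rho):=\sum_{n\in\bZ_+^\mR}\Phi(n)\prod_{r\in\mR}\rho_r^{n_r}<\infty .
\]
In that case, the numbers of documents have the stationary distribution $\pi(n)=B(\rho)^{-1}\Phi(n)\prod_r\rho_r^{n_r}$.
\end{proposition}

Even without stability, the constraint $\Lambda(n)\in\mC$ limits how fast $V$ can grow.

\begin{lemma}\label{lem growth}
For any insensitive policy and all $m,y\in\bZ_+^\mR$,
\[
V(m+y)-V(m)\le U(y)+d\log(|y|+1).
\]
\end{lemma}
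\begin{proof}
We may assume $k:=|y|\ge1$. Since $p(y)\in\mA$, we have $\Phi(n)\ge\sum_rp_r(y)\Phi(n-e_r)$ in every state $n$. Apply this $k$ times, starting from $m+y$, and keep only the terms that end at $m$. This gives
\[
\Phi(m+y)\ge\Phi(m)\,e^{-U(y)}\,\frac{k!}{\prod_ry_r!}\prod_r\Big(\frac{y_r}{k}\Big)^{y_r}.
\]
The last two factors give the probability of $y$ under the multinomial law with mean $y$. This law has at most $(k+1)^d$ outcomes, and $y$ is a most likely one. So the probability is at least $(k+1)^{-d}$.
\end{proof}

\section{The main results}\label{sec5}
Our first result characterizes maximum stability. A set of states has \textit{density zero} if it contains $o(N^d)$ of the states with $|n|\le N$.

\begin{theorem}\label{thm mean}
For an insensitive policy $\Lambda(\cdot)$, the following are equivalent.\\
a) The policy is maximum stable.\\
b) $V(n)=U(n)+o(|n|)$ as $|n|\to\infty$.\\
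c) $\displaystyle \frac1{N^d}\sum_{0<|n|\le N}\Gamma(n,\Lambda(n))\xrightarrow[N\to\infty]{}0$.

When they hold, there is a set $\mathcal Z$ of density zero such that
\begin{equation}\label{density}
\sum_{r\in\mR}\frac{n_r}{|n|}\big(\Lambda_r(n)-\PF_r(n)\big)^2\longrightarrow0\qquad\text{as }|n|\to\infty,\ n\notin\mathcal Z.
\end{equation}
Moreover, for all $\rho\in\mC^\circ$ and $y\in\bR_+^\mR$,
\begin{equation}\label{ldp}
\lim_{c\to\infty}\frac1c\log\pi(\lfloor cy\rfloor)=-\max_{\lambda\in\mC}\sum_{r\in\mR}y_r\log\frac{\lambda_r}{\rho_r}.
\end{equation}
\end{theorem}
\begin{proof}
Put $G:=U-V$. We show that stability controls the maximum of $G$ over the states with $|n|=N$, while the shortfall controls its average. We then show that a large maximum forces a large average. Taking $m=0$ in Lemma \ref{lem growth}, we always have
\begin{equation}\label{G lower}
G(n)\ge-d\log(|n|+1).
\end{equation}

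Suppose a) holds. The points $(1-\delta)\lambda^{[\delta]}$, $\lambda\in\mC$, form a compact subset of $\mC^\circ$. As $B$ is finite and increasing on $\mC^\circ$, it is bounded on this subset, say by $B_\delta$. Take $\rho=(1-\delta)\PF(n)^{[\delta]}$. Then $\Phi(n)\prod_r\rho_r^{n_r}\le B_\delta$, so Lemma \ref{lem pf}c) gives $G(n)\le\log B_\delta+4\delta|n|$. Since $\delta$ is arbitrary, this and \eqref{G lower} give b).

Conversely, suppose b) holds and $\rho\in\mC^\circ$. Choose $\epsilon>0$ with $e^\epsilon\rho\in\mC$. Then $U(n)\ge n\cdot\log\rho+\epsilon|n|$, so the terms of $B(\rho)$ are at most $e^{-\epsilon|n|+o(|n|)}$. This gives a).

We now turn to c). Let $S_k$ be the layer of states with $|n|=k$, and let $\langle f\rangle_k$ be the average of $f$ over $S_k$. Since $\#S_k/\#S_{k-1}=(k+d-1)/k$, any function $f$ satisfies
\[
\Big\langle\sum_{r:n_r>0}\frac{n_r}kf(n-e_r)\Big\rangle_k=\frac1{\#S_k}\sum_{m\in S_{k-1}}f(m)\sum_r\frac{m_r+1}k=\langle f\rangle_{k-1}.
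\]
Applying this to $f=V$ gives
\[
g_k:=\big\langle\Gamma(n,\Lambda(n))\big\rangle_k=\frac{\langle U\rangle_k}k-\langle V\rangle_k+\langle V\rangle_{k-1}.
\]
The terms $\langle U\rangle_k/k$ are Riemann sums for a continuous function on the simplex, so they converge. Summing over $k$, we get
\begin{equation}\label{identity}
\sum_{k=1}^Ng_k=\langle G\rangle_N+o(N).
\end{equation}
Now $g_k\ge0$, and $\#S_k$ is of order $k^{d-1}$. By splitting sums into dyadic blocks, c) is equivalent to $\sum_{N/2<k\le N}g_k=o(N)$, and hence to $\sum_{k\le N}g_k=o(N)$. So, by \eqref{identity}, c) is equivalent to $\langle G\rangle_N=o(N)$. In particular, b) implies c).

Suppose that b) fails. By \eqref{G lower}, there is an $\epsilon>0$ such that $G(m)\ge\epsilon|m|$ for infinitely many $m$. By Lemma \ref{lem pf}c), we can choose $\delta>0$ so that $|U(m+y)-U(m)-U(y)|\le\epsilon|m|/2$ whenever $y\ge0$ and $|y|\le\delta|m|$. For these $m$ and all $y\in\bZ_+^\mR$ with $|y|=\lfloor\delta|m|\rfloor$, Lemma \ref{lem growth} gives
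\[
G(m+y)\ge\epsilon|m|/2-d\log(|y|+1).
\]
The states $m+y$ lie in $S_N$, where $N=|m|+\lfloor\delta|m|\rfloor$. They make up a fraction of $S_N$ that is bounded away from zero. Using \eqref{G lower} on the rest of $S_N$, we find that $\limsup_N\langle G\rangle_N/N>0$. So c) fails.

Finally, choose $\epsilon_N\downarrow0$ so slowly that the expression in c) is $o(\epsilon_N)$. By Markov's inequality, $\mathcal Z:=\{n\neq 0:\Gamma(n,\Lambda(n))>\epsilon_{|n|}\}$ has density zero. So \eqref{density} follows from Lemma \ref{lem pf}b). The limit \eqref{ldp} follows from b), Proposition \ref{prop known} and the continuity of $U$.
\end{proof}

When $d\ge2$, a ray has density zero, so \eqref{density} says nothing about any given ray. Our second result does.

\begin{theorem}\label{thm ray}
Let $\Lambda(\cdot)$ be insensitive and maximum stable.\\
a) For every positive direction $x$ and every $L\ge1$,
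\begin{equation}\label{tube}
\limsup_{N\to\infty}\frac1N\sum_{\substack{|n|\le N\\ |n-|n|x|\le L}}|\Lambda(n)-\PF(x)|^2\le KL^{d-3}.
\end{equation}
b) For every direction $x$ with at most three active routes,
\[
\frac1N\int_0^N|\Lambda(\lfloor cx\rfloor)-\PF(x)|^2\,dc\xrightarrow[N\to\infty]{}0 .
\]
\end{theorem}

For large $L$, the sum in \eqref{tube} has of order $NL^{d-1}$ terms. So the mean square error in a tube of radius $L$ about the ray is $O(L^{-2})$. In particular, if $\Lambda(cx+O(1))$ has a limit, then that limit is $\PF(x)$. With the restriction to active routes described below, this recovers the theorem of \cite{Wa11}.

\begin{proof}
We may assume that $x$ is positive in b) too. Indeed, restricting $\Phi$ and $\mC$ to the routes in $I(x)$ gives an insensitive policy, which is maximum stable by Theorem \ref{thm mean}b). The case $d=1$ follows from Theorem \ref{thm mean}c) and Lemma \ref{lem pf}b), so we take $d\ge2$. We will sum $\log\Lambda$ along lattice paths parallel to $x$, and then average over the paths with a slowly varying weight.

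Write $\lambda^*=\PF(x)$ and $s_r(n):=\sqrt{\Lambda_r(n)/\lambda^*_r}$. These numbers are bounded. By Lemma \ref{lem pf}a),
\begin{equation}\label{feasible}
\sum_rx_r(s_r(n)^2-1)\le0 .
\end{equation}
Let $H:=\{z\in\bR^\mR:\sum_rz_r=0\}$, and let $Pu:=u-(\sum_ru_r)x$ be the projection onto $H$ along $x$. Normalize Lebesgue measure on $H$ so that $(z,t)\mapsto z+tx$ preserves volume. Define the face
\[
F_r(n):=\{u\in n+[0,1)^\mR:u_r=n_r\}.
\]
Its projection $PF_r(n)$ has measure $x_r$, because this is the volume of the prism $F_r(n)+[0,1]x$.

For almost every $z\in H$, the path $t\mapsto\lfloor z+tx\rfloor$ changes one component at a time. It steps from $n-e_r$ to $n$ exactly when $z\in PF_r(n)$. Fix a Lipschitz function $\psi:H\to[0,1]$ with compact support. Choose $t_0$ so that $\lfloor z+t_0x\rfloor$ is positive for all $z$ in this support.

Put $W(n):=V(n)-n\cdot\log\lambda^*$. Summing over the steps $n-e_r\to n$ taken during $(t_0,N]$, and using \eqref{log ineq}, we get
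\[
\sum2(1-s_r(n))\le-\sum\log s_r(n)^2=W(\lfloor z+t_0x\rfloor)-W(\lfloor z+Nx\rfloor).
\]
By Theorem \ref{thm mean}b) and the continuity of $U$, the right side is $o(N)$, uniformly over $z$ in the support of $\psi$. On the left, we may sum instead over all steps into states $n\in\bZ_+^\mR$ with $|n|\le N$. This changes only a bounded number of bounded terms. Integrating against $\psi(z)^2\,dz$ then gives
\begin{equation}\label{averaged}
\sum_{|n|\le N}\sum_r2x_r\beta_r(n)(1-s_r(n))\le o(N),
\end{equation}
where $\beta_r(n)$ is the average of $\psi^2$ over $PF_r(n)$.

Let $\bar\psi(n)$ be the maximum of $\psi$ over $P(n+[0,1]^\mR)$, and let $\zeta(n)$ be its oscillation over that set. Then $0\le\bar\psi^2-\beta_r\le2\bar\psi\zeta$. Hence
\begin{align*}
2\beta_r(1-s_r)+\bar\psi^2(s_r^2-1)&=\bar\psi^2(s_r-1)^2+2(\bar\psi^2-\beta_r)(s_r-1)\\
&\ge\tfrac12\bar\psi^2(s_r-1)^2-8\zeta^2 .
\end{align*}
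For each $n$, add $\bar\psi(n)^2$ times \eqref{feasible} to \eqref{averaged}, and apply this bound. Since $|\Lambda(n)-\lambda^*|^2\le K\sum_rx_r(s_r(n)-1)^2$, we obtain
\begin{equation}\label{energy}
\limsup_{N\to\infty}\frac1N\sum_{|n|\le N}\psi(Pn)^2|\Lambda(n)-\lambda^*|^2\le K\sup_k\sum_{|n|=k}\zeta(n)^2 .
\end{equation}

It remains to choose $\psi$. The set $P(n+[0,1]^\mR)$ lies within distance $2d$ of $Pn$. Also, the points $Pn$ with $|n|=k$ are distinct points of a translate of the $(d-1)$-dimensional lattice $H\cap\bZ^\mR$. For a), take $\psi(z)=\min\{1,(2-|z|/L)^+\}$. Then $\zeta\le K/L$, and $\zeta$ is non-zero on at most $KL^{d-1}$ states of each layer. So \eqref{energy} gives \eqref{tube}.

For b), take $\psi(z)=(1-\log^+(|z|/2d)/\log M)^+$ with $M\ge2$. Then $\zeta(n)\le K/((1+|Pn|)\log M)$, and $\zeta(n)=0$ when $|Pn|>2d(M+1)$. As $d-1\le2$, the right side of \eqref{energy} is at most $K/\log M$. Letting $M\to\infty$ shows that the left side of \eqref{tube} is zero for $L=2d$. This proves b), because $|P\lfloor cx\rfloor|\le2d$ and the path $c\mapsto\lfloor cx\rfloor$ spends time at most $d$ in each state.
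\end{proof}

We now consider pointwise convergence. Suppose that $\Lambda_r(n)\to\PF_r(x)$ as $n\tox$, for each $r\in I(x)$. Taking $a=p(x)$ in Definition \ref{def waste} shows that $w_\kappa(n)\to0$ for small $\kappa$, and so $\sigma(n)\to0$. Our third result is a converse, at the cost of a squared logarithm.

\begin{theorem}\label{thm point}
Let $\Lambda(\cdot)$ be insensitive and maximum stable. Let $x$ be any direction, let $\kappa$ be as in Definition \ref{def waste}, and put
\[
\omega:=\limsup_{n\tox}\;w_\kappa(n)\log^2|n| .
\]
Then
\begin{equation}\label{point}
\limsup_{n\tox}\;\max_{r\in I(x)}|\Lambda_r(n)-\PF_r(x)|\le K\sqrt\omega .
\end{equation}
In particular, if $w_\kappa(n)=o(1/\log^2|n|)$ as $n\tox$, then $\Lambda_r(n)\to\PF_r(x)$ for every $r\in I(x)$. If $\mC$ is polyhedral, the same statements hold with $\sigma$ in place of $w_\kappa$.
\end{theorem}
\begin{proof}
The last sentence follows from Lemma \ref{lem waste}. To prove \eqref{point}, we remove documents from state $n$ at random, and average $\sqrt\Lambda$ over the first $k$ steps. We show that this average changes little when $k$ is doubled. For $k$ of order $|n|$, it is close to $\sqrt{\PF(x)}$. For fixed $k$, its expectation is asymptotically at most $\sqrt{\Lambda(n)}$.

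Write $I=I(x)$, $\lambda^*=\PF(x)$ and $N=|n|$. All $o(\cdot)$ terms refer to the limit $n\tox$. We may assume that $\omega<\infty$. Fix $\omega'>\omega$ and put $w:=\omega'/\log^2N$. There is an $\epsilon\in(0,\frac12)$ such that, eventually as $n\tox$, every state $m$ with $|m-n|\le\epsilon N$ has $w_\kappa(m)\le w$. For each such $m$, choose $a(m)\in\mA$ with
\[
a_r(m)\ge\kappa\quad\text{for }r\in I,\qquad 1-w\le a(m)\cdot\Lambda(m)\le1 .
\]

Put $q_r(m):=a_r(m)\Lambda_r(m)$. Let $X_0=n,X_1,\dots$ be the Markov chain that moves from $m$ to $m-e_r$ with probability $q_r(m)$, and otherwise stays at $m$. We run it for $k^*$ steps, where $k^*$ is the largest power of two not exceeding $\epsilon N$. For $\mu\in\mC$, write $\sqrt\mu:=(\sqrt{\mu_r}:r\in I)$. For $k\le k^*$, define
\[
\xi_j:=\sqrt{\Lambda(X_j)},\qquad\bar\xi_k:=\frac1k\sum_{j<k}\xi_j,\qquad Y_k:=n-X_k,\qquad M_k:=Y_k-\sum_{j<k}q(X_j).
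\]
Each component of $M_k$ is a mean zero martingale with increments bounded by one. So $\bE|M_k|\le d\sqrt k$.

\medskip\noindent\textit{Step 1: a basic inequality.} Let $\mu\in\mC$ be positive. In each state visited by the chain, \eqref{log ineq} gives
\[
\sum_rq_r\log\frac{\mu_r}{\Lambda_r}\le\sum_ra_r\Big[\mu_r-\Lambda_r-(\sqrt{\mu_r}-\sqrt{\Lambda_r})^2\Big]\le w-\kappa\|\sqrt\mu-\sqrt\Lambda\|^2 .
\]
Terms with $\Lambda_r=0$ vanish in both sums. This bound holds for all $\mu$ at once, so $\mu$ may depend on the whole path. Also, by the definition of the chain,
\[
\bE\sum_{j<k}q(X_j)\cdot\log\Lambda(X_j)=\bE[V(n)-V(X_k)].
\]
So, for any random positive $\mu\in\mC$ that is a function of the path,
\begin{equation}\label{basic}
\kappa\,\bE\sum_{j<k}\|\xi_j-\sqrt\mu\|^2\le kw+\bE\big[V(n)-V(X_k)-Y_k\cdot\log\mu\big]+\bE[M_k\cdot\log\mu].
\end{equation}

\medskip\noindent\textit{Step 2: intermediate scales.} Take $\mu=\PF(Y_k)^{[\delta]}$ with $\delta=1/(2k)$. By Lemmas \ref{lem growth} and \ref{lem pf}c), the middle term on the right of \eqref{basic} is at most $d\log(k+1)+1$. As $|\log\mu|\le K\log(2k)$, the last term is at most $K\sqrt k\log(2k)$. The sum $\sum_{j<k}\|\xi_j-u\|^2$ is least at $u=\bar\xi_k$. Therefore
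\[
\bE\,\frac1k\sum_{j<k}\|\xi_j-\bar\xi_k\|^2\le K(w+k^{-1/3}).
\]
For even $k$, we have $\bar\xi_{k/2}-\bar\xi_k=\frac2k\sum_{j<k/2}(\xi_j-\bar\xi_k)$. So, by the Cauchy--Schwarz inequality,
\[
\bE\|\bar\xi_{k/2}-\bar\xi_k\|\le K(\sqrt w+k^{-1/6}).
\]
Fix a power of two $\ell$, and sum over $k=2\ell,4\ell,\dots,k^*$. There are at most $\log_2N$ terms, and $\sqrt w\log N=\sqrt{\omega'}$. Hence
\begin{equation}\label{middle}
\bE\|\bar\xi_\ell-\bar\xi_{k^*}\|\le K(\sqrt{\omega'}+\ell^{-1/6}).
\end{equation}
Here $K$ does not depend on $\epsilon$, $\omega'$ or $\ell$.

\medskip\noindent\textit{Step 3: the largest scale.} Now take $k=k^*$ and $\mu=(\lambda^*)^{[\delta]}$, with $\delta$ fixed. As $\mu$ is not random, the last term of \eqref{basic} is zero. By Theorem \ref{thm mean}b) and Lemma \ref{lem pf}c),
\begin{align*}
V(n)&=NU(x)+o(N)\le n\cdot\log\mu+2\delta N+o(N),\\
V(X_k)&\ge U(X_k)-o(N)\ge X_k\cdot\log\mu-o(N),
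\end{align*}
uniformly over paths. Since $k^*\ge\epsilon N/2$, inequality \eqref{basic} and Jensen's inequality give
\[
\kappa\,\bE\|\bar\xi_{k^*}-\sqrt\mu\|^2\le4\delta/\epsilon+o(1).
\]
As $\delta$ is arbitrary, it follows that
\begin{equation}\label{large}
\bE\|\bar\xi_{k^*}-\sqrt{\lambda^*}\|\longrightarrow0 .
\end{equation}

\medskip\noindent\textit{Step 4: the smallest scale.} If $m_r,m_s>0$, insensitivity gives $\Lambda_r(m)\Lambda_s(m-e_r)=\Lambda_s(m)\Lambda_r(m-e_s)$. So, if $m_s>0$,
\[
\bE[\Lambda_s(X_{j+1})\mid X_j=m]\le w\Lambda_s(m)+\Lambda_s(m)\,a(m)\cdot\Lambda(m-e_s)\le(1+w)\Lambda_s(m).
\]
If $m_s=0$, the first and last expressions are both zero. Thus $\bE\Lambda_s(X_j)\le e^{jw}\Lambda_s(n)$. By Jensen's inequality, $\bE\bar\xi_\ell\le e^{\ell w/2}\sqrt{\Lambda(n)}$ in each component.

We combine this with \eqref{middle} and \eqref{large}. Since $\ell w\to0$, we get
\[
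\liminf_{n\tox}\sqrt{\Lambda_s(n)}\ge\sqrt{\lambda^*_s}-K(\sqrt{\omega'}+\ell^{-1/6}),\qquad s\in I.
\]
Letting $\ell\to\infty$ and $\omega'\downarrow\omega$ gives $\liminf_{n\tox}\Lambda_s(n)\ge\lambda_s^*-K\sqrt\omega$ for each $s\in I$. Finally, Lemma \ref{lem pf}a) gives
\[
\sum_{s\in I}\frac{x_s}{\lambda_s^*}(\Lambda_s(n)-\lambda^*_s)\le0 .
\]
So the lower bounds imply upper bounds of the same order. This proves \eqref{point}.
\end{proof}

\section{Two counter examples}\label{sec6}
Is the restriction to three routes in Theorem \ref{thm ray}b) needed? It is, even for a single processor sharing link.

\begin{proposition}\label{prop four}
Let $d\ge4$, $\mC=\{\lambda\ge0:|\lambda|\le1\}$ and $x=(1/d,\dots,1/d)$. There are $b>0$ and an insensitive, maximum stable policy such that $\Lambda(\lfloor cx\rfloor)=\PF(x)/(1+b)$ for all $c\ge d$.
\end{proposition}
\begin{proof}
Let $D:=\{(j,\dots,j):j\ge1\}$. There are $m_j:=(dj)!/(j!)^d$ increasing lattice paths from $0$ to $(j,\dots,j)$. By Stirling's formula, $m_jd^{-dj}=O(j^{-(d-1)/2})$. As $d\ge4$, the sum $g:=\sum_{j\ge1}m_jd^{-dj}$ is finite. Take $0<b<1/g$, and define $\Phi(0):=1$ and
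\[
\Phi(n):=\big(1+b\,\mathbf 1[n\in D]\big)\sum_r\Phi(n-e_r),\qquad n\in\bZ_+^\mR\setminus\{0\}.
\]
Then $|\Lambda(n)|\le1$ everywhere, so this defines an insensitive policy. On $D$, we have $|\Lambda(n)|=1/(1+b)$, and so $\Lambda(n)=x/(1+b)$ by symmetry. Also, $\PF(x)=x$, and $\lfloor cx\rfloor\in D$ for $c\ge d$.

It remains to check stability. The value $\Phi(n)$ counts the increasing paths from $0$ to $n$, with a factor $1+b$ for each visit to $D$. Equivalently, it counts paths on which some of these visits are marked, with a factor $b$ for each mark. Cutting each path at its marks gives, for $|\rho|<1$,
\[
B(\rho)=\frac1{1-|\rho|}\sum_{l\ge0}\Big(b\sum_{j\ge1}m_j\prod_r\rho_r^{\,j}\Big)^l\le\frac1{(1-|\rho|)(1-bg)}<\infty .
\]
Here we used $\prod_r\rho_r\le d^{-d}$. By Proposition \ref{prop known}, the policy is maximum stable.
\end{proof}

Is the logarithm in Theorem \ref{thm point} needed? If $\mC$ is a box, it is not, since then $|\Lambda_r(n)-\PF_r(x)|\le\sigma(n)$ for $r\in I(x)$. For every other polyhedral region, both the order $1/\log^2|n|$ and the square root in \eqref{point} are best possible.

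\begin{proposition}\label{prop sharp}
Let $\mC$ be polyhedral and not a box, and let $x$ be a positive direction. There are a vector $v\ne0$ and a constant $K$ with the following property. For each $\theta\in(0,1]$, there is an insensitive, maximum stable policy with
\[
\limsup_{n\tox}\;\sigma(n)\log^2|n|\le K\theta^2,
\]
for which both $\PF(x)$ and $\PF(x)+\theta v$ are limit points of $\Lambda(\lfloor cx\rfloor)$ as $c\to\infty$.
\end{proposition}
\begin{proof}
We find a segment of efficient allocations starting at $\lambda^*:=\PF(x)$. We then perturb the potential $U$ so that the allocation slides along this segment. A move of size $\epsilon$ will waste only $O(\epsilon^2)$, and there is room for of order $\log N$ nested moves near a state with $N$ documents. The constants in the $O(\cdot)$ terms below depend only on $\mC$ and $x$.

\medskip\noindent\textit{Step 1: the segment.} The price $p:=p(x)$ is positive, and $\lambda^*$ maximizes $p\cdot\lambda$ over $\mC$. As $\mC$ is monotone and is not a box, there is a route $r$ for which some vertex $u$ of $\mC$ has $u_r>\lambda^*_r$. Among such vertices, let $u^*$ minimize $p\cdot(\lambda^*-u)/(u_r-\lambda_r^*)$, and call the minimum $t^*\ge0$. Then $(p+t^*e_r)\cdot(u-\lambda^*)\le0$ for every vertex $u$ of $\mC$, with equality at $u^*$.

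Put $v:=(u^*-\lambda^*)/2$. Rescaling $p+t^*e_r$ gives a positive price $b\in\mA$ with $b\cdot(\lambda^*+tv)=1$ for $t\in[0,1]$. The points $\lambda^*+tv$ are positive and lie in $\mC$. Define
\[
\gamma(t):=\log(\lambda^*+tv),\qquad t\in[0,1].
\]
Let $K_0$ bound $|\gamma'|$ and $|\gamma''|$, and put $R:=4+2K_0$.

\medskip\noindent\textit{Step 2: a function whose gradient follows $\gamma$.} Fix a smooth $\chi:\bR^\mR\to[0,1]$ that equals one for $|y|\le1$ and zero for $|y|\ge2$. Fix smooth functions $\varphi_0$ and $\varphi_1=\varphi_2=\cdots$ on $\bR$, each equal to the identity on $[-1,1]$. We require that $\varphi_0'$ has compact support and $0\le\varphi_0'\le1$. We require that $\varphi_1$ vanishes outside $[-4,4]$ and $|\varphi_1'|\le1$. The first move is treated differently because the segment may end at $\lambda^*$.

For large $N$, put
\[
J:=\Big\lfloor\frac{\log N}{3\log R}\Big\rfloor,\qquad\epsilon:=\frac\theta J,\qquad T_j:=N^{2/3}R^{-j},\qquad\Delta_j:=\gamma((j+1)\epsilon)-\gamma(j\epsilon),
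\]
for $0\le j<J$. Then $T_j\ge N^{1/3}$, $|\Delta_j|\le K_0\epsilon$ and $|\Delta_{j+1}-\Delta_j|\le K_0\epsilon^2$. Define
\[
h^N:=\sum_{j<J}h_j,\qquad h_j(y):=\epsilon^2T_j\,\varphi_j\Big(\frac{\Delta_j\cdot y}{\epsilon^2T_j}\Big)\,\chi\Big(\frac y{T_j}\Big).
\]
We have $h_j=O(T_j)$, and the second derivatives of $h_j$ are $O(1/T_j)$. So $h^N=O(N^{2/3})$, and its second derivatives are $O(N^{-1/3})$. Also,
\begin{equation}\label{grad hj}
\nabla h_j(y)=\tau_j(y)\Delta_j+O(\epsilon^2),
\end{equation}
where $\tau_j(y)\in[-1,1]$ and $\tau_0(y)\in[0,1]$.

The function $h_j$ vanishes outside the closed set $D_j$, where $D_0:=\{|y|\le2T_0\}$ and
\[
D_j:=\{|y|\le2T_j,\ |\Delta_j\cdot y|\le4\epsilon^2T_j\},\qquad j\ge1 .
\]
Its gradient is exactly $\Delta_j$ on the set $E_j:=\{|y|\le T_j,\ |\Delta_j\cdot y|\le\epsilon^2T_j\}\subset D_j$. These sets are nested, with $D_{j+1}\subset E_j$. Indeed, if $y\in D_{j+1}$, then $|y|\le T_j$ and
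\[
|\Delta_j\cdot y|\le4\epsilon^2T_{j+1}+2K_0\epsilon^2T_{j+1}=\epsilon^2T_j .
\]
Take $y\in D_0$, and let $j$ be the largest index with $y\in D_j$. Then $\nabla h_i(y)=\Delta_i$ for $i<j$, and $\nabla h_i(y)=0$ for $i>j$. By \eqref{grad hj} and Taylor's theorem,
\[
\gamma(0)+\nabla h^N(y)=\gamma(j\epsilon)+\tau_j(y)\Delta_j+O(\epsilon^2)=\gamma\big((j+\tau_j(y))\epsilon\big)+O(\epsilon^2).
\]
Outside $D_0$, the gradient is zero. So for every $y$ there is a $t(y)\in[0,\theta]$ such that
\begin{equation}\label{follows}
\gamma(0)+\nabla h^N(y)=\gamma(t(y))+O(\theta^2/\log^2N).
\end{equation}
As $0$ lies in every $E_j$, we may take $t(0)=\theta$.

\medskip\noindent\textit{Step 3: the policy.} Put $N_i:=2^i$, $n^i:=\lfloor N_ix\rfloor$ and $\mathcal B_i:=\{n:|n-n^i|\le2N_i^{2/3}+1\}$. For $i_0$ large, the balls $\mathcal B_i$ with $i\ge i_0$ are disjoint and contain only positive states. Define
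\[
\hat V(n):=U(n)+\sum_{i\ge i_0}h^{N_i}(n-n^i).
\]
Since $U$ is a maximum of linear functions, we have, for $n_r>0$,
\begin{equation}\label{sandwich}
\log\PF_r(n-e_r)\le U(n)-U(n-e_r)\le\log\PF_r(n).
\end{equation}
By Lemma \ref{lem pf}d), the middle term equals $\gamma_r(0)+O(N_i^{-1/3})$ on $\mathcal B_i$. We combine this with \eqref{follows} and the bound on the second derivatives of $h^{N_i}$. If $i_0$ is large enough, depending on $\theta$, then for all $i\ge i_0$, $n\in\mathcal B_i$ and $r\in\mR$,
\begin{equation}\label{in ball}
\big|\hat V(n)-\hat V(n-e_r)-\gamma_r(t(n-n^i))\big|\le\eta_{|n|},\qquad\text{where }\eta_k:=\frac{K_1\theta^2}{\log^2(k+1)}.
\end{equation}
The constant $K_1$ does not depend on $\theta$. Our policy is the one with potential
\[
V(n):=\hat V(n)-\sum_{k=1}^{|n|}\eta_k .
\]
Note that $V(0)=0$. The subtracted sum multiplies every rate in state $n$ by $e^{-\eta_{|n|}}$.

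We check feasibility and waste together. If $n\in\mathcal B_i$ and $t=t(n-n^i)$, then \eqref{in ball} gives
\begin{equation}\label{squeeze}
e^{-2\eta_{|n|}}(\lambda^*+tv)\le\Lambda(n)\le\lambda^*+tv .
\end{equation}
So $\Lambda(n)\in\mC$, and $1-b\cdot\Lambda(n)\le2\eta_{|n|}$.

If $n$ lies in no ball, then $\hat V=U$ at $n$ and at each $n-e_r$. By \eqref{sandwich}, $\Lambda(n)\le\PF(n)$, and so again $\Lambda(n)\in\mC$. As $n\tox$ outside the balls, \eqref{sandwich} and Lemma \ref{lem pf}d) give
\begin{equation}\label{outside}
\log\Lambda_r(n)=\log\PF_r(n)-\eta_{|n|}+O(1/|n|).
\end{equation}
Hence $1-p(n)\cdot\Lambda(n)\le\eta_{|n|}+O(1/|n|)$ there. The price $b$ is positive, and $p(n)$ converges to the positive price $p(x)$. So the first part of Lemma \ref{lem waste} gives the stated bound on $\sigma$.

Since $V(n)=U(n)+o(|n|)$, the policy is maximum stable by Theorem \ref{thm mean}. Along $c=2^i$, \eqref{squeeze} and $t(0)=\theta$ give $\Lambda(\lfloor cx\rfloor)\to\lambda^*+\theta v$. Along $c=3\cdot2^i$, the state $\lfloor cx\rfloor$ eventually lies in no ball, and \eqref{outside} gives $\Lambda(\lfloor cx\rfloor)\to\lambda^*$.
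\end{proof}

\end{document}
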